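# WHY EXACT MEANS RETAIN DEGREE: THREE INTEGERS AND A POISSON SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An average of one-hot messages omits the number of messages, yet its reduced denominator nearly reveals it. Anonymous (2026) proved that, in a Poisson neighborhood, this average asymptotically retains all Fisher information about expected degree and composition. Their proof counts primitive lattice vectors and their multiples, then applies Stirling's formula and exponential tail bounds. We prove the full theorem, with the same uniformity, without these steps. A $3\times3$ determinant shows that at most two integers in a short block can share a large factor with a given integer. A Poisson law barely changes under a unit shift, so it gives such integers little mass. Chebyshev's and the Cauchy–Schwarz inequalities finish the proof. The argument also shows exactly how unbalanced the categories may become before degree information is lost.

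## 1 INTRODUCTION

A graph neural network with mean aggregation replaces the messages arriving at a node by their average. For one-hot messages, this is the vector of category proportions. Proportional count vectors have the same average, so the degree cannot always be recovered.

It can usually be guessed, however. Suppose that the expected degree is $1000$ and one proportion equals $181/509$. The degree must be one of $509, 1018, 1527,\dots$, and only $1018$ is plausible. Such a guess becomes unreliable when the denominator is comparable to the standard deviation of the degree. At expected degree $\lambda$, this requires the counts to share a factor of order at least $\sqrt\lambda$.

The main theorem of Anonymous (2026, Thm. 3) states that the resulting loss of Fisher information is asymptotically negligible. The difficult step is to show that large common factors are rare. We do so by comparing a count with its next few values, which makes any enumeration of the exceptional count vectors unnecessary.

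The paper makes two contributions:

- **An elementary proof of the full theorem.** We obtain both uniform limits (Thm. 1) from one short lemma about two counts (Lemma 3). The argument is the same for every number of categories and assumes no result of the source paper.
- **The exact range of degree retention.** The same bound shows that degree information is asymptotically complete whenever the expected number of neighbors outside the most likely category diverges. This condition is also necessary (Cor. 5).

## 2 RELATED WORK

**Degree information in the mean.** Xu et al. (2019) describe the multisets that a mean cannot separate. Rubio-Madrigal & Burkholz (2026) note that, for orthogonal features, the mean together with the degree determines the counts. The theorem proved here is due to Anonymous (2026), whose proof is the only earlier one we know. We keep two of its ideas: decoding the degree as the multiple of the denominator nearest to $\lambda$, and using the fact that every score is affine in the degree once the proportions are known. We replace the analysis of the decoder, which makes up most of that proof.

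**Common divisors of random integers.** Diaconis & Erdős (2004) study the greatest common divisor of uniform integers. Cilleruelo et al. (2015) treat coprimality along a random walk, using binomial equidistribution in residue classes and divisor sums. Approximate translation invariance alone does not make the gcd tight (Martineau, 2018). We need only a cube-root bound, and for that it is enough.

**Three-point arguments and Poisson shifts.** Excluding three nearby points by an integrality argument is a classical device, going back at least to Jarník (1926) and developed in the determinant method of Bombieri & Pila (1989). The closest versions we know concern divisors in residue classes (Lenstra, 1984) and in short intervals (Cilleruelo & Garaev, 2010, Lemma 1). The first half of Lemma 3 is an elementary fact of this kind. The second half uses the identity underlying the Stein–Chen method (Chen, 1975). Our contribution is to combine these two devices to prove Thm. 1.

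## 3 PRELIMINARIES AND SETUP

**Neighborhood model.** A node receives $N\sim\mathrm{Pois}(\lambda)$ independent one-hot messages with positive category probabilities $p=(p_1,\dots,p_K)$. The observation $O$ consists of $N$ and the list of messages. The category counts $C=(N_1,\dots,N_K)$ are independent, with $N_b\sim\mathrm{Pois}(\lambda p_b)$, and $O$ has likelihood

$$\frac{e^{-\lambda}}{N!}\prod_{b}(\lambda p_b)^{N_b}. \tag{1}$$

**Mean aggregate.** Put $R=C/N$ when $N>0$. The zero vector serves as the separate symbol for an empty neighborhood, so that $C=NR$ always holds.

**Fisher information.** Let $F_O$ and $F_R$ be the covariance matrices of the scores of $O$ and $R$, in any smooth coordinates for the $K$-dimensional parameter $(\lambda,p)$. We write $F(v,v)=v^\top Fv$ and use $\preceq$ for the positive-semidefinite order. The share of the degree variance that the mean leaves unexplained is

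$$\Delta=\frac{\mathbb E[\mathrm{Var}(N\mid R)]}{\lambda}.$$

## 4 EXACT MEANS LOSE A VANISHING SHARE OF INFORMATION

This section states the theorem and the three steps that lead to it. All proofs are in App. A.

**Theorem 1** (Anonymous, 2026, Thm. 3)**.** *Let $K\ge2$ and $0<\epsilon<1/K$. Then, uniformly over $p$ with $\min_b p_b\ge\epsilon$,*

$$\Delta\longrightarrow0\qquad\text{and}\qquad\bigl\|F_O^{-1/2}F_RF_O^{-1/2}-I_K\bigr\|_{\mathrm{op}}\longrightarrow0\qquad\text{as }\lambda\to\infty.$$

### 4.1 One Scalar Controls Every Direction

Given $R$, the only unknown in $C=NR$ is $N$. The second limit therefore follows from the first.

**Proposition 2.** *The fraction of Fisher information about $\lambda$ lost in passing from $O$ to $R$ equals $\Delta$. If $\min_bp_b\ge\epsilon$, then*

$$0\preceq F_O-F_R\preceq(\Delta/\epsilon)\,F_O. \tag{2}$$

### 4.2 Large Common Factors Cannot Cluster

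The next lemma supplies the arithmetic estimate.

**Lemma 3.** *For positive integers $a$ and $J$, let $B=\{k\in\mathbb Z:\gcd(a,k)>Ja^{1/3}\}$. Any $J$ consecutive integers include at most two elements of $B$. Consequently, for $X\sim\mathrm{Pois}(\mu)$ with $\mu>0$,*

$$\Pr(X\in B)\le\frac2J+\frac J{\sqrt\mu}. \tag{3}$$

The bound does not depend on $a$, so we may take $a=N_1$ and $X=N_2$. The common factor of the counts is then usually at most $JN^{1/3}$, and the denominator of $R$ is at least $N^{2/3}/J$. This far exceeds the $\sqrt\lambda$ fluctuations of $N$, which gives the following bound.

**Proposition 4.** *Let $\lambda\ge1$ and $m=\lambda\min(p_1,p_2)$. For every positive integer $J$,*

$$\Delta\le8\left(e^{-m}+\frac2J+\frac J{\sqrt m}+\frac{16J^2}{\lambda^{1/3}}\right)^{1/2}. \tag{4}$$

Thm. 1 follows by letting $\lambda\to\infty$ and then $J\to\infty$. Table 1 compares the two proofs.

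Table 1: The steps that change. Equation numbers in the middle column refer to Anonymous (2026).

| Task | Earlier proof | This proof |
|---|---|---|
| Show that large common factors are sparse | Count primitive vectors in $K-1$ dimensions, count their multipliers, and sum over denominators (26–28) | One $3\times3$ determinant |
| Turn sparsity into small probability | Stirling bound on the joint Poisson atoms (29) | Shift one count by one |
| Handle atypical counts | Bernstein bounds outside a $K$-dimensional window of width tuned to $\sqrt{\lambda\log\lambda}$ (25, 31) | Chebyshev's inequality for $N$ |

### 4.3 Degree Retention Needs Only a Growing Minority

The bound (4) involves neither $K$ nor $\epsilon$. It therefore also covers compositions that approach the boundary of the simplex.

**Corollary 5.** *Along any sequence of models with $\lambda\to\infty$, in which $K\ge 2$ and $p$ may vary, $\Delta\to0$ if and only if $\lambda(1-\max_bp_b)\to\infty$.*

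Thus the minority categories may form a vanishing share of the neighborhood, provided that their expected total grows, however slowly. The proof is in App. B.

## 5 CONCLUSION

Exact means retain degree because large common factors cannot cluster, while a Poisson count is spread almost evenly over neighboring integers. These two facts give the complete retention theorem and the exact condition for its degree part.

**Limitations:** Thm. 1 asserts no rate, and our proof does not aim for a good one. For fixed $\epsilon$, taking $J=\lceil\lambda^{1/9}\rceil$ in (4) gives $\Delta=O(\lambda^{-1/18})$. The estimates inside the earlier proof give the faster rate $\lambda^{-(K-1)/2}$, up to logarithms. We do not address that paper's separate results on readouts, noise, and Gaussian messages.

## AI USE STATEMENT

An AI system produced the proofs and the text. No step relies on computation, and the proofs have not been formally verified.

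---

**Appendix overview.** App. A contains the entire proof of Thm. 1. App. B proves Cor. 5, which the theorem does not use.

## A PROOF OF THE RETENTION THEOREM

We first bound the missing information by $\Delta$. We then prove the lemma on common factors and use it to decode the degree.

*Proof of Proposition 2.* Fix a parameter direction $v\ne0$, and let $w_b$ be the derivative of $\log(\lambda p_b)$ along $v$. Then $w\ne0$, because $(\lambda,p)\mapsto\lambda p$ is a diffeomorphism. By (1), the score of $O$ along $v$ is $S=\sum_bw_b(N_b-\lambda p_b)$, so

$$F_O(v,v)=\lambda\sum_bp_bw_b^2\ \ge\ \epsilon\lambda\max_bw_b^2>0.$$

Each probability $\Pr(R=r)$ is $e^{-\lambda}$ times an everywhere convergent power series in the variables $\lambda p_b$. Differentiating term by term shows that the score of $R$ is $\mathbb E[S\mid R]$. Now $S$ differs from $N\,w^\top R$ by a constant, and $|w^\top R|\le\max_b|w_b|$. The law of total variance gives

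$$0\le F_O(v,v)-F_R(v,v)=\mathbb E[\mathrm{Var}(S\mid R)]=\mathbb E\bigl[(w^\top R)^2\,\mathrm{Var}(N\mid R)\bigr]\le\lambda\Delta\max_bw_b^2.$$

The two displays prove (2). When only $\lambda$ varies, $S=N/\lambda-1$, so the information is $1/\lambda$ and the loss is $\Delta/\lambda$. □

*Proof of Lemma 3.* Let $k_1<k_2<k_3$ lie among $J$ consecutive integers, and consider the Vandermonde determinant

$$D=\det\begin{pmatrix}a&a&a\\k_1&k_2&k_3\\k_1^2&k_2^2&k_3^2\end{pmatrix}=a(k_2-k_1)(k_3-k_1)(k_3-k_2).$$

Column $i$ is divisible by $g_i=\gcd(a,k_i)$, so $g_1g_2g_3$ divides $D$. Since $0<D<aJ^3$, the three $g_i$ cannot all exceed $Ja^{1/3}$. This proves the first claim.

For every integer $k$, we have $\Pr(X+1=k)=(k/\mu)\Pr(X=k)$. Hence, for every $A\subseteq\mathbb Z$,

$$|\Pr(X+1\in A)-\Pr(X\in A)|\le\mathbb E|X/\mu-1|\le1/\sqrt\mu.$$

Applying this to successive translates of $B$ gives $\Pr(X\in B)\le\Pr(X+j\in B)+j/\sqrt\mu$. Sum over $j=0,\dots,J-1$. At most two of the integers $X+j$ lie in $B$, so $J\Pr(X\in B)\le2+J^2/\sqrt\mu$, which is (3). □

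*Proof of Proposition 4.* For $N>0$, the least common denominator of the entries of $R$ is $q=N/\gcd(N_1,\dots,N_K)$. Let $\widehat N$ be the multiple of $q$ nearest to $\lambda$, taking the smaller one in a tie. Put $\widehat N=0$ when $R=0$. Then $\widehat N$ is a function of $R$. For $N>0$, the degree $N$ is itself a multiple of $q$, so $|\widehat N-\lambda|\le|N-\lambda|$. Thus, in all cases,

$$|\widehat N-N|\le2|N-\lambda|. \tag{5}$$

Consider the conditions

$$\text{(i) } N_1\ge1,\qquad\text{(ii) }\gcd(N_1,N_2)\le JN_1^{1/3},\qquad\text{(iii) }|N-\lambda|\le\frac{\lambda^{2/3}}{4J}.$$

Suppose that all three hold. By (iii) and $\lambda\ge1$, we have $N\ge3\lambda/4$. Therefore

$$q\ \ge\ \frac{N}{\gcd(N_1,N_2)}\ \ge\ \frac{N^{2/3}}J\ >\ \frac{\lambda^{2/3}}{2J}\ \ge\ 2|N-\lambda|.$$

Since $q$ divides $\widehat N-N$, inequality (5) forces $\widehat N=N$.

Condition (i) fails with probability at most $e^{-m}$. The counts $N_1$ and $N_2$ are independent, so Lemma 3, applied conditionally on $N_1=a\ge1$, bounds the probability that (i) holds and (ii) fails. Chebyshev's inequality bounds the probability that (iii) fails. Adding these bounds,

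$$\Pr(\widehat N\ne N)\le e^{-m}+\frac2J+\frac J{\sqrt m}+\frac{16J^2}{\lambda^{1/3}}. \tag{6}$$

No function of $R$ has smaller mean-squared error than $\mathbb E[N\mid R]$. By (5), Cauchy–Schwarz, and $\mathbb E(N-\lambda)^4=3\lambda^2+\lambda\le4\lambda^2$,

$$\lambda\Delta\le\mathbb E(N-\widehat N)^2\le4\,\mathbb E\bigl[(N-\lambda)^2\mathbf 1\{\widehat N\ne N\}\bigr]\le8\lambda\Pr(\widehat N\ne N)^{1/2}.$$

Together with (6), this proves (4). □

*Proof of Theorem 1.* Every admissible $p$ has $m\ge\epsilon\lambda$. For each fixed $J$, Prop. 4 therefore gives

$$\limsup_{\lambda\to\infty}\ \sup_{p:\,\min_bp_b\ge\epsilon}\Delta\ \le\ 8\sqrt{2/J}.$$

Letting $J\to\infty$ proves the first limit. Multiplying (2) on both sides by $F_O^{-1/2}$ gives $\|F_O^{-1/2}F_RF_O^{-1/2}-I_K\|_{\mathrm{op}}\le\Delta/\epsilon$, which proves the second. □

## B PROOF OF THE GROWING-MINORITY CRITERION

For sufficiency, we merge the categories into two groups. For necessity, we examine neighborhoods in which only the most likely category appears.

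*Proof of Corollary 5.* Write $s=1-\max_bp_b$, and suppose that $\lambda s\to\infty$. Add categories to a group, one at a time, until its total probability first reaches $s/2$. That total is less than $s/2+\max_bp_b=1-s/2$, so the group and its complement each have probability at least $s/2$.

The two group counts form a two-category Poisson model with the same $N$. Its mean is a function of $R$, so its value of $\Delta$ is at least the original one. Apply Prop. 4 to this model, where $m\ge\lambda s/2\to\infty$. We obtain $\limsup\Delta\le8\sqrt{2/J}$ for every $J$, and hence $\Delta\to0$.

Conversely, suppose that $\lambda s\le M$ along a subsequence. Put $\mu=\lambda(1-s)$, so that $\mu/\lambda\to1$ along it. With probability $e^{-\lambda s}(1-e^{-\mu})$, the mean $R$ equals the one-hot vector of a fixed most likely category. Given this value of $R$, the degree is a $\mathrm{Pois}(\mu)$ variable conditioned to be positive. Its variance is

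$$\frac{\mu+\mu^2}{1-e^{-\mu}}-\frac{\mu^2}{(1-e^{-\mu})^2}=\mu+o(1).$$

This single value of $R$ already gives $\liminf\Delta\ge e^{-M}>0$ along the subsequence. □
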